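# Nested Pilots for Sequential Monte Carlo: A Cube-Root Law under Bounded Total Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact lookahead over $\Delta$ steps enumerates exponentially many paths, and the random pilot paths used in its place can have exponentially large variance. We ask what is gained when the pilots also look ahead, with pilots of their own. Suppose that the densities are positive and that the $d$th step of lookahead changes the log trial probabilities by at most a known amount $c_d$, uniformly over times and histories. Let $\sum_d c_d\le C$, where $1\le C\le\Delta$. On a fixed finite state space, recursively nested pilots then produce a properly weighted path of bounded relative variance from $\exp\{O((C^2\Delta)^{1/3})\}$ density evaluations. Among algorithms that only evaluate the densities, this exponent is worst-case optimal up to a constant factor and an additive $O(\log\Delta)$, already for binary states. For $C=1$, samplers limited to polynomially many rounds of evaluations need $\exp(\Delta^{1-o(1)})$ evaluations in the worst case.

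**Key words and phrases:** Sequential Monte Carlo, lookahead sampling, nested pilots, influence profile, query complexity.

## 1. Introduction

Sequential Monte Carlo (SMC) builds a sample path one state at a time. When a system has long memory, the evidence about a state may arrive well after the state has been drawn. Lookahead strategies respond by consulting the next $\Delta$ observations before each draw.

Chen, Wang and Liu (2000) did this by summing over all future paths. Wang, Chen and Guo (2002) and Zhang and Liu (2002) replaced the sum by random *pilot* paths. Lin, Chen and Liu (2013) unified these methods and showed that $K$ pilots leave an excess variance of order $1/K$. The constant in that bound is governed by the variance of one pilot weight, which can grow exponentially with $\Delta$. A pilot that does not look ahead suffers from the very difficulty it was sent to resolve.

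This suggests giving the pilots their own pilots. Nesting itself is an established idea. Cazenave (2009) nested rollouts for search. Naesseth, Lindsten and Schön (2015) showed that proper weighting survives any amount of nesting, and Lew, Cusumano-Towner and Mansinghka (2022) developed recursive estimates of reciprocal proposal densities, which we also use. Our question is how far nesting can lower the growth of the cost in $\Delta$.

The closest complexity bounds concern backtracking (Sinclair and Jerrum, 1989; Rohatgi et al., 2025) and SMC (Zhu and Lu, 2026; Golowich et al., 2026). They give polynomial cost when the intermediate targets stay close to the marginals of the final target. Golowich, Moitra and Rohatgi (2026) proved a nearly quadratic lower bound in that regime. We allow the two to be exponentially far apart, in which case those upper bounds are exponential.

We assume instead a bound on how much each additional observation moves the trial distribution of a single state. If these bounds have a fixed sum, the optimal worst-case cost for binary states is $\exp\{\Theta(\Delta^{1/3})\}$, and no fixed depth of nesting attains it. The results concern growth rates. The constants are large, and we make no claim about practical performance.

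Section 2 defines the influence profile, and Section 3 states the cube-root law. Section 4 gives the algorithm, and Section 5 removes the need to know the profile. Section 6 contains the lower bounds and Section 7 two applications. All proofs are collected in the Appendix.

## 2. Lookahead and Its Influence Profile

Fix the observations and the sample drawn so far, and call the current time $0$. Let $\Delta\ge2$ and write $\mathbf x_t=(x_1,\dots,x_t)$. The dynamic system consists of targets $\pi_s\propto\gamma_s(\mathbf x_s)$, $s=1,\dots,\Delta$, where each $\gamma_s$ is positive and can be evaluated. In a state space model, $\gamma_s=p(\mathbf x_s,\mathbf y_s)$.

Exact lookahead requires the sums or integrals
$$Z_s(\mathbf x_t)=\int\gamma_s(\mathbf x_s)\,dx_{t+1}\cdots dx_s,$$
which we assume finite. A continuation $\xi$ of $\mathbf x_t$ has conditional density $\pi_s(\xi\mid\mathbf x_t)=Z_s(\mathbf x_t,\xi)/Z_s(\mathbf x_t)$. Put $Z=\int\gamma_\Delta$.

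The system has *influence profile* $(c_1,\dots,c_\Delta)$ if
$$\left|\log\frac{\pi_{t+d}(x_t\mid\mathbf x_{t-1})}{\pi_{t+d-1}(x_t\mid\mathbf x_{t-1})}\right|\le c_d \tag{1}$$
for all $\mathbf x_t$ and all $t,d\ge1$ with $t+d\le\Delta$. It has *total influence at most $C$* if it has a profile with $\sum_dc_d\le C$. We set $c_d=0$ for $d>\Delta$.

We also need positive trial densities $q_t$, which can be sampled and evaluated, such that
$$\int\frac{\pi_s(x_t\mid\mathbf x_{t-1})^2}{q_t(x_t\mid\mathbf x_{t-1})}\,dx_t\le A \tag{2}$$
for all $t\le s\le\Delta$ and all $\mathbf x_{t-1}$. On a state space with $A$ points, the uniform distribution satisfies (2). The *cost* of an algorithm counts its evaluations of the $\gamma_s$ and its draws from the $q_t$.

Two tasks will be considered.

- *Estimation:* return a number within a factor 2 of $Z$, with probability at least $2/3$.
- *Sampling:* return a path whose law is within total variation distance $1/2$ of $\pi_\Delta$.

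A pair $(X,W)$ is *properly weighted* if $W\ge0$ and $E[Wh(X)]=\int h\gamma_\Delta$ for all $h\ge0$. For any set $\mathcal E$ we then have
$$P(X\in\mathcal E)-\pi_\Delta(\mathcal E)=E[(1-W/Z)1_{\mathcal E}(X)]\le E(1-W/Z)_+\le\frac{\sqrt{\operatorname{var}W}}{2Z}. \tag{3}$$
A properly weighted pair with small relative variance therefore solves both tasks.

Small total influence does not make ordinary pilots accurate. Take $x_t=\pm1$, $n=\lfloor\Delta/2\rfloor$ and
$$\gamma_s=2^{-s}\prod_{t\le n}\Big(1+\frac{(s-n)_+}{4(\Delta-n)}\,x_t\Big).$$
This system has profile $c_d\equiv1/\Delta$. The concurrent trial distributions $\pi_t(x_t\mid\mathbf x_{t-1})$ are uniform, and a pilot drawn from them has relative variance $(17/16)^n-1$. The same number is the $\chi^2$ divergence of $\pi_\Delta(\mathbf x_n)$ from $\pi_n(\mathbf x_n)$, which enters the SMC bound of Golowich et al. (2026).

## 3. The Principle of Nesting

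Let $N(\Delta,C)$ be the least $N$ for which a randomized algorithm with at most $N$ evaluations solves a given task on every binary system of total influence at most $C$. The algorithm knows $\Delta$ and $C$, and learns about the system only through evaluations.

**Proposition 1.** *There is an absolute constant $\kappa$ such that, for either task and all $1\le C\le\Delta$,*
$$\tfrac1{96}(C^2\Delta)^{1/3}-\log(240\Delta)\le\log\{N(\Delta,C)+1\}\le\kappa\,(C^2\Delta)^{1/3}.$$

An informal calculation with $c_d\equiv c$ explains the exponent. Suppose that good pilots of length $d$ are available and we want one of length $d+B$. Generate its first $B$ states with only $d$ steps of lookahead. Each log trial probability is then wrong by at most $cB$.

These errors are nearly centered, so they accumulate in squares, to about $c^2B^3$. One level of nesting can therefore lengthen the pilots by $B\approx c^{-2/3}$, and $\Delta c^{2/3}$ levels reach the horizon.

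It remains to make each level cost only a constant factor. Sending pilots from all $B$ states would cost too much. We send the longest pilots only from the end of the block, the next longest from the ends of its halves, and so on.

## 4. Nested Pilot Strategies

### 4.1 Ladders of Lookahead Lengths

A *ladder* is a sequence $0=\Delta_0<\dots<\Delta_k$, with $\Delta_k\ge\Delta$, whose steps $B_\ell=\Delta_\ell-\Delta_{\ell-1}$ are powers of two satisfying $B_1=1$ and $B_{\ell+1}\le2B_\ell$. It *fits* the profile if
$$\sum_{\Delta_{\ell-1}<d\le\Delta_\ell}c_d\le(12B_\ell)^{-1/2}\qquad\text{whenever }B_\ell\ge2. \tag{4}$$
Let $D$ be the least power of two with $D\ge\Delta$. A ladder is *dyadic* if its intervals $(\Delta_{\ell-1},\Delta_\ell]$ arise from $(0,D]$ by repeated halving.

**Proposition 2.** *Every profile with sum at most $C$ is fitted by a dyadic ladder with*
$$k\le2+\log_2\Delta+33(C^2\Delta)^{1/3}. \tag{5}$$
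*If the profile is nonincreasing, the same ladder also satisfies*
$$k\le3+2\log_2\Delta+10\sum_{d}c_d^{2/3}. \tag{6}$$

### 4.2 Nested Pilot Sampling

Fix a ladder, and put $M=\max(A,14)$ and $K=\lceil100M^2\rceil$. The algorithm consists of two routines that call each other, always with fresh randomness. The first returns a continuation to time $s$ and an estimate $W$ of $Z_s(\mathbf x_t)$. The second returns the next $a$ states and a weight $\rho$ that acts as their reciprocal trial density.

---

**$\mathrm{Pilot}_\ell(\mathbf x_t,s)$, for $0\le s-t\le\Delta_\ell$.**

- If $t=s$, return the empty continuation and $W=\gamma_s(\mathbf x_s)$.
- Otherwise set $a=\min(B_\ell,s-t)$. For $i=1,\dots,K$:
  - Obtain $(\xi_i,\rho_i)$ from $\mathrm{Block}_{\ell-1}(\mathbf x_t,a,s)$.
  - Obtain $(\zeta_i,W_i)$ from $\mathrm{Pilot}_{\ell-1}((\mathbf x_t,\xi_i),s)$, and set $U_i=\rho_iW_i$.
- Choose $i$ with probability proportional to $U_i$. Return $(\xi_i,\zeta_i)$ and $W=(U_1+\dots+U_K)/K$.

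**$\mathrm{Block}_j(\mathbf x_t,a,s)$, for $1\le a\le\min(B_{j+1},s-t)$.**

- If $a=1$, draw $\xi$ from $q_{t+1}(\cdot\mid\mathbf x_t)$. Return $\xi$ and $\rho=1/q_{t+1}(\xi\mid\mathbf x_t)$.
- Otherwise set $s'=\min(s,t+a+\Delta_j)$. For $i=1,\dots,K$:
  - Generate $\lceil a/2\rceil$ states and then the following $\lfloor a/2\rfloor$ states by two successive calls of $\mathrm{Block}_{j-1}$, with the same $s$. Let $\xi_i$ be their concatenation and $\rho_i$ the product of their weights.
  - Let $W_i$ be the weight from $\mathrm{Pilot}_j((\mathbf x_t,\xi_i),s')$, and set $U_i=\rho_iW_i$.
- Choose $i$ with probability
$$p_i=\frac{U_i}{2(U_1+\dots+U_K)}+\frac1{2K}.$$
  Return $\xi_i$ and $\rho=\rho_i/(Kp_i)$.

---

All calls are admissible because $B_1=1$ and $B_{j+1}\le2B_j$. The uniform part of $p_i$ is a defensive mixture in the sense of Hesterberg (1995). It protects against pilots that badly underestimate.

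**Proposition 3.** *For any ladder, $\mathrm{Pilot}_k(\varnothing,\Delta)$ returns a properly weighted pair $(X,W)$ at cost at most $(3K^2)^k$. If (1) and (2) hold and the ladder fits the profile, then $\operatorname{var}W\le Z^2/700$.*

One can pool $m$ independent runs by averaging their weights and selecting a path in proportion to its weight. This preserves proper weighting and divides the variance by $m$. By (3), total variation error $\varepsilon$ therefore costs an extra factor of at most $\lceil\varepsilon^{-2}\rceil$.

The algorithm never enumerates states. Proposition 3 thus covers continuous state spaces whenever (1) and (2) hold.

## 5. Adaptive Nesting

The ladder of Proposition 2 depends on the whole profile. Suppose that only $C$ and $A$ are known, and let $k_0$ be the integer part of the right side of (5). Every ladder gives unbiased weights, so a poor ladder reveals itself by frequent underestimation. This suggests the following rule.

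- Run the algorithm $m=\lceil200\log(20\cdot4^{k_0})\rceil$ times with each dyadic ladder of at most $k_0$ steps.
- Score each ladder by its $\lceil m/10\rceil$th smallest weight.
- Return the highest score, together with a path from a fresh run with a ladder attaining it.

**Proposition 4.** *If (2) holds and the total influence is at most $C$, this rule solves both tasks at cost $\exp\{O(k_0\log M)\}$.*

## 6. Limits of Lookahead

In this section the states are binary. An algorithm may evaluate any $\gamma_s$ at any path, adaptively and with unlimited computation, but it has no other access to the system.

**Proposition 5.** *Let $0<c\le1$. If an algorithm with at most $N$ evaluations solves one of the two tasks on every system with profile $c_d\equiv c$, then*
$$N+1\ge\frac c{240}\exp\Big(\frac{\Delta c^{2/3}}{96}\Big).$$

An algorithm works in $R$ *rounds* if it submits its evaluations in $R$ batches, each chosen using only the answers to earlier batches.

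**Proposition 6.** *For every integer $J\ge1$ there is $\kappa_J>0$ with the following property. If an algorithm with at most $N\ge1$ evaluations in $R\ge1$ rounds solves the sampling task on every system with profile $c_d\equiv1/\Delta$, then*
$$\log(N\Delta)\ge\kappa_J\,\Delta R^{-2/J}.$$
*In particular, if $R$ is bounded by a polynomial in $\Delta$, then $N\ge\exp(\Delta^{1-o(1)})$.*

Standard SMC uses $O(\Delta)$ rounds, whatever the number of samples. Sending pilots at every step raises this to $O(\Delta^2)$, and each further level of such nesting multiplies it by $O(\Delta)$. Every fixed depth therefore has nearly exponential worst-case cost on a class where growing depth achieves $\exp\{O(\Delta^{1/3})\}$.

## 7. Applications

### 7.1 Decaying Influence

Fix a known nonincreasing sequence $(c_d)$ and consider the binary systems with that profile. Propositions 2 and 3 give an upper bound on the cost. Proposition 5 with $c=\min(1,c_\Delta)$ gives a lower bound when $c_\Delta>0$. Together they yield the following optimal worst-case costs for either task, as $\Delta\to\infty$.

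| Profile | Optimal cost |
|---|---|
| $c_d\not\to0$ | $\exp\{\Theta(\Delta)\}$ |
| $c_d\to0$ | $\exp\{o(\Delta)\}$ |
| $c_d=d^{-\alpha}$, $0<\alpha<3/2$ | $\exp\{\Theta(\Delta^{1-2\alpha/3})\}$ |
| $c_d=d^{-\alpha}$, $\alpha\ge3/2$ | at most polynomial |

In the first row the upper bound is enumeration. Exponential cost can thus be avoided exactly when $c_d\to0$, even if the total influence is unbounded.

### 7.2 A Channel with Long Memory

Let the $x_t$ be independent uniform signs, and let
$$y_s=\sum_{d=0}^{s-1}\phi_dx_{s-d}+v_s,$$
with independent standard normal noise $v_s$.

**Proposition 7.** *If $\bar\phi=\sum_d|\phi_d|<1$ and $|y_s|\le Y$ for all $s$, then the total influence is at most $2\bar\phi(Y+\bar\phi)/(1-\bar\phi^2)$.*

The bound does not depend on $\Delta$ or on the length of the memory. For this explicit model a Gibbs sampler is also efficient. The profile, however, is unchanged when the states are relabeled by an unknown history-dependent rule, under which changing one state can alter all later labels. Nested pilots keep their guarantee after such a relabeling.

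## Appendix

**Proof of Proposition 1.** The upper bound is Proposition 4 with $A=2$, since $2+\log_2\Delta=O((C^2\Delta)^{1/3})$ for $C\ge1$. The lower bound is Proposition 5 with $c=C/\Delta$. ∎

**Proof of Proposition 2.** We use a Whitney-type decomposition. For a dyadic interval $I=(iB,(i+1)B]$, put $I^*=((i-1)B,(i+2)B]$, and let $c(I^*)$ be the sum of $c_d$ over the positive integers in $I^*$. Call $I$ *heavy* if $B\ge2$ and either $i=0$ or $12B\,c(I^*)^2>1$.

Starting from $(0,D]$, halve heavy intervals until none remains. The resulting partition satisfies (4) and $B_1=1$. Moreover, $k-1$ is at most the number of heavy intervals.

Suppose that a part $I'$ is followed by a part $I$ with $|I|\ge4|I'|$. The parent $P$ of $I'$ is heavy, ends where $I$ begins, and has $|P|\le|I|/2$. Hence $P$ does not start at $0$, and $P^*\subset I^*$. This makes $I$ heavy, a contradiction. So $B_{\ell+1}\le2B_\ell$.

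There are $\log_2D\le1+\log_2\Delta$ heavy intervals with $i=0$. For a fixed length $B$ we have $\sum_Ic(I^*)\le3C$, so the other heavy intervals of that length number at most $\min\{D/B,\sqrt{108C^2B}\}$. The two bounds cross at the value $(108C^2D)^{1/3}\le6(C^2\Delta)^{1/3}$. Summing the two geometric series multiplies this by at most $2+(1-2^{-1/2})^{-1}<5.5$, which proves (5).

If the profile is nonincreasing, a heavy interval with $i\ge2$ has $108B^3c_{(i-1)B}^2>1$. Hence $(i-1)B\le n_B$, where $n_B=\#\{d:5Bc_d^{2/3}>1\}$. There are thus at most $2+n_B/B$ heavy intervals of length $B$. Exchanging the order of summation gives $\sum_Bn_B/B\le10\sum_dc_d^{2/3}$, which proves (6). ∎

**Proof of Proposition 3.** *Proper weighting.* Every call of Block satisfies
$$E[\rho h(\xi)]=\int h(\xi)\,d\xi\qquad(h\ge0). \tag{7}$$
This is clear for $a=1$ and is preserved by concatenation. It is also preserved by selection, because averaging over the chosen index gives $K^{-1}\sum_i\rho_ih(\xi_i)$.

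In Pilot, averaging $Wh$ over the chosen index gives $K^{-1}\sum_i\rho_iW_ih(\xi_i,\zeta_i)$. By (7) and induction on $\ell$, its expectation is $\int h(\xi)\gamma_s(\mathbf x_t,\xi)\,d\xi$. In particular, $EW=Z_s(\mathbf x_t)$.

*Cost.* Both routines cost 1 at level 0. If both cost at most $T$ at one level, then at the next level Pilot costs at most $2KT$ and Block at most $K(2T+2KT)\le3K^2T$.

*Variance.* Put $\delta=1/(50M)\le1/700$. We prove by induction on $\ell$ that every call of $\mathrm{Pilot}_\ell$ has relative variance at most $\delta$. Calls with $t=s$, which include all calls at level 0, are exact. Fix $\ell\ge1$ and assume the bound at all lower levels.

We claim that every call $\mathrm{Block}_j(\mathbf x_t,a,s)$ with $j<\ell$, $s-t\le\Delta_\ell$ and $a\le2^{j+1-\ell}B_\ell$ satisfies
$$V:=E[\rho^2\pi_s(\xi\mid\mathbf x_t)^2]\le M. \tag{8}$$
Given the claim with $j=\ell-1$, each term in $\mathrm{Pilot}_\ell$ has
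$$EU_i^2\le(1+\delta)E[\rho_i^2Z_s(\mathbf x_t,\xi_i)^2]\le2M\,Z_s(\mathbf x_t)^2.$$
The relative variance of $W$ is then at most $2M/K\le\delta$, as required.

We prove (8) by induction on $j$. For $a=1$, which covers $j=0$, it is (2). Let $a\ge2$. Since $B_\ell$ is a power of two, both halves satisfy the hypothesis for $j-1$. Conditioning on the first half gives
$$E[\rho_1^2\pi_s(\xi_1\mid\mathbf x_t)^2]\le M^2. \tag{9}$$

For $j<i\le\ell$ we have $B_i\ge2^{i-\ell}B_\ell\ge2^{i-j-1}a\ge2$. Hence (4) gives
$$b:=\sum_{\Delta_j<d\le\Delta_\ell}c_d\le\frac{(12a)^{-1/2}}{1-2^{-1/2}}\le a^{-1/2}.$$
For $t<r\le t+a$, either $s'=s$ or $\Delta_j\le s'-r\le s-r\le\Delta_\ell$. By (1), the ratio $L=\pi_s(x_r\mid\mathbf x_{r-1})/\pi_{s'}(x_r\mid\mathbf x_{r-1})$ lies in $[e^{-b},e^b]$. It has mean 1 under $\pi_{s'}(\cdot\mid\mathbf x_{r-1})$.

Taking expectations in $(e^b-L)(L-e^{-b})\ge0$ shows that $EL^2\le2\cosh b-1\le e^{b^2}$. Integrating out the $a$ states from last to first, we obtain
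$$\int\frac{\pi_s(\xi\mid\mathbf x_t)^2}{\pi_{s'}(\xi\mid\mathbf x_t)}\,d\xi\le e^{ab^2}\le e. \tag{10}$$

By symmetry among the $K$ candidates,
$$V=E\Big[\frac{\rho_1^2\,\pi_s(\xi_1\mid\mathbf x_t)^2}{Kp_1}\Big].$$
Let $G$ be the event $W_1\ge Z_{s'}(\mathbf x_t,\xi_1)/2$. Since $j<\ell$, Chebyshev's inequality gives $P(G^c\mid\xi_1,\rho_1)\le4\delta$. We always have $1/(Kp_1)\le2$, and on $G$ we have
$$\frac1{Kp_1}\le\frac{2\sum_iU_i}{KU_1}\le\frac2K+\frac{4\sum_{i>1}U_i}{K\rho_1Z_{s'}(\mathbf x_t,\xi_1)}.$$
The $U_i$ with $i>1$ are independent of the first candidate and have mean $Z_{s'}(\mathbf x_t)$. Using (9), then (7) and (10),
$$V\le\Big(\frac2K+8\delta\Big)M^2+4E\Big[\rho_1\frac{\pi_s(\xi_1\mid\mathbf x_t)^2}{\pi_{s'}(\xi_1\mid\mathbf x_t)}\Big]\le0.02+0.16M+4e\le M.$$
This proves (8). ∎

**Proof of Proposition 4.** Dyadic ladders correspond to full binary trees, so at most $4^{k_0}$ are tried. The cost bound follows from Proposition 3.

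The empirical distribution function of $m$ independent draws is uniformly within $\varepsilon$ of the true one, except with probability at most $2e^{-2m\varepsilon^2}$ (Massart, 1990). With probability at least $0.9$, this holds with $\varepsilon=0.05$ for all ladders at once. Assume that event.

By Proposition 2, one of the ladders fits. For it, $P(W<0.8Z)\le25/700<0.05$, so its score is at least $0.8Z$. The highest score $Q$ is therefore at least $0.8Z$.

A fresh weight from the winning ladder has $P(W<Q)\le0.15$. Markov's inequality gives $Q\le Z/0.85$, which settles estimation. Also $E(1-W/Z)_+\le0.15+0.2$. By (3), the unconditional law of the returned path is within $0.35+0.1<1/2$ of $\pi_\Delta$. ∎

Both lower bounds use *hidden labels*. Let $x_t=\pm1$, attach an independent uniform sign $\sigma(\mathbf x_{t-1})$ to every prefix, and put $z_t=\sigma(\mathbf x_{t-1})x_t$. For fixed $\sigma$, the map $\mathbf x\mapsto\mathbf z$ is a bijection that respects prefixes, so (1) may be checked in the $z$ coordinates. For a fixed path and random $\sigma$, the $z_t$ are independent uniform signs.

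**Proof of Proposition 5.** Put
$$n=\lfloor\Delta/2\rfloor,\quad\theta=c^{1/3}/2,\quad\varepsilon=c^{2/3},\quad\eta=c/4,\quad H=\tfrac\eta2e^{\varepsilon\Delta/2}.$$
If $H<9$, the claimed bound is below 1, so assume $H\ge9$. Let $L_0=9$. Set $L_t=L_{t-1}(1+\theta z_t)$ if $L_{t-1}<H$, and $L_t=L_{t-1}$ otherwise. Under uniform signs this is a martingale bounded by $2H$.

With $\mathcal E=\{L_n\ge\eta\}$ and $\lambda_s=e^{-\varepsilon(\Delta-s)}$, define
$$\gamma_s=2^{-s}\quad(s\le n),\qquad\gamma_s=2^{-s}(1+\lambda_sL_n1_{\mathcal E})\quad(s>n).$$

*The profile.* The conditional probability $\pi_s(x_t\mid\mathbf x_{t-1})$ equals $1/2$ if $t>n$ or $s\le n$. For $s\ge n$, put $\gamma^\circ_s=2^{-s}(1+\lambda_sL_n)$. Then $\gamma_s\le\gamma_s^\circ\le(1+\eta)\gamma_s$, where for $s=n$ we use $2H\lambda_n\le\eta$. The log conditional probabilities under $\gamma_s$ and $\gamma_s^\circ$ thus differ by at most $\eta$.

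For $t\le n$, the conditional probability under $\gamma^\circ_s$ is $1/2$ if $L_{t-1}\ge H$. Otherwise it is
$$\frac{1+\lambda_sL_t}{2(1+\lambda_sL_{t-1})}=\frac{1+\omega_s\theta z_t}2,\qquad\omega_s=\frac{\lambda_sL_{t-1}}{1+\lambda_sL_{t-1}}.$$
The logistic function is $1/4$-Lipschitz, so $|\omega_s-\omega_{s-1}|\le\varepsilon/4$. The left side of (1) is therefore at most $\theta\varepsilon/\{4(1-\theta)\}+2\eta\le c$.

*The set $\mathcal E$ is hard to find.* For a fixed path and random $\sigma$, the martingale reaches $H$ with probability at most $9/H$. If it does not, then $L_n=9\prod_t(1+\theta z_t)$. Since $E\sqrt{1+\theta z_t}\le e^{-\theta^2/8}$ and $n\ge\Delta/3$,
$$P(\mathcal E)\le\frac9H+\frac3{\sqrt\eta}\,e^{-n\theta^2/8}\le p:=\frac{80}c\,e^{-\varepsilon\Delta/96}.$$

*Comparison.* Run the algorithm with the same coins on this system and on the flat system $\gamma_s\equiv2^{-s}$. The flat run is independent of $\sigma$. Except with probability $(N+1)p$, neither its evaluations with $s>n$ nor its output path meets $\mathcal E$, and then the two runs coincide.

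The flat system has $Z=1$. The constructed system has $Z\ge10-\eta>9$ and $\pi_\Delta(\mathcal E^c)\le1/Z<1/9$. Estimation requires the two runs to differ with probability at least $1/3$. Sampling requires an output in $\mathcal E$ with probability at least $8/9-1/2>1/3$. In both cases $(N+1)p\ge1/3$. ∎

The last two proofs use a form of the comparison argument of Dobrushin (1970).

**Lemma.** *Let $\pi^\lambda\propto e^{F_\lambda}$ on $\{\pm1\}^n$, with $F_\lambda$ differentiable in $\lambda$. Suppose that flipping $z_{r'}$ changes the conditional probability of $z_r$, given all other coordinates, by at most $\nu_{r-r'}$, where $\nu_0=0$ and $\bar\nu=\sum_{i\in\mathbb Z}\nu_i<1$. Suppose also that flipping $z_r$ changes $\partial_\lambda F_\lambda$ by at most $g_r$. Then*
$$|\partial_\lambda\log\pi^\lambda(z_t\mid\mathbf z_{t-1})|\le\sum_rg_r\Gamma_{r-t},$$
*where the sum of convolution powers $\Gamma=\sum_{i\ge0}\nu^{*i}$ has total mass $1/(1-\bar\nu)$.*

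*Proof.* The derivative equals $E[\partial_\lambda F_\lambda\mid\mathbf z_t]-E[\partial_\lambda F_\lambda\mid\mathbf z_{t-1}]$. It therefore suffices to couple the laws given $(\mathbf z_{t-1},+1)$ and $(\mathbf z_{t-1},-1)$ so that they disagree at $r$ with probability $p_r\le\Gamma_{r-t}$.

Run their random-scan Gibbs samplers with common sites and maximally coupled updates, and take a stationary law of the pair. Its marginals are the two conditional laws. We have $p_r=0$ for $r<t$ and $p_t=1$. For $r>t$, stationarity gives $p_r\le\sum_{r'}\nu_{r-r'}p_{r'}$. Iterating these inequalities gives the bound. ∎

**Proof of Proposition 6.** The construction reveals its parts one after another, in the spirit of the parallel lower bound of Nemirovski (1994). Constants may depend on $J$. Since $\log(N\Delta)\ge\log2$, we may assume that $\Delta$ is large.

*The system.* Put $B=\lfloor\Delta/(2J)\rfloor$ and $n=JB$. Divide $1,\dots,n$ into consecutive segments $I_1,\dots,I_J$ of length $B$, and let $m_i$ be the mean of $z_t$ over $I_i$. For $\beta,\tau\in(0,1/2)$, define
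$$\mu_J=\beta,\qquad\mu_i=\beta(m_{i+1}-\tau)_+^2\quad(i<J),\qquad F_\lambda=\sum_{i}\sum_{t\in I_i}\log(1+\lambda\mu_iz_t).$$
Let $\gamma_s=2^{-s}\exp F_{\lambda_s}$, where $\lambda_s=(s-n)_+/(\Delta-n)$.

We have $F_\lambda=Bf_\lambda(m_1,\dots,m_J)$, with
$$f_\lambda=\sum_i\Big\{\frac{1+m_i}2\log(1+\lambda\mu_i)+\frac{1-m_i}2\log(1-\lambda\mu_i)\Big\}.$$
Both $\nabla f_\lambda$ and $\partial_\lambda f_\lambda$ are $O(\beta)$-Lipschitz on $[-1,1]^J$, uniformly in $\tau$ and $\lambda\in[0,1]$. A flip moves one $m_i$ by $2/B$. So we can fix $\beta$ small enough that the mixed second differences of $F_\lambda$ are at most $1/n$, and one flip changes $\partial_\lambda F_\lambda$ by at most $1/4$.

The Lemma applies with $\nu_i=1/(4n)$ for $0<|i|<n$ and gives the bound $1/2$. Since $\lambda_s-\lambda_{s-1}\le2/\Delta$, the system has profile $c_d\equiv1/\Delta$.

*The target.* Fix $\tau>0$ so small that the recursion $b_J=\beta$, $b_i=\beta(b_{i+1}-2\tau)_+^2$ gives $b_1>2\tau$. This is possible by continuity at $\tau=0$.

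Under $\pi_\Delta$, the segments can be generated in the order $J,\dots,1$, with independent entries of mean $\mu_i$ in segment $i$. By Hoeffding's inequality, $m_i\ge\mu_i-\tau$ for all $i$ with probability at least $1-Je^{-B\tau^2/2}\ge0.9$. On that event $\mu_i\ge b_i$ by downward induction. Hence
$$\pi_\Delta(m_1>\tau)\ge0.9. \tag{11}$$

*A simulation.* Put
$$u=\sqrt{2B\log\{10(N+1)n^2\}},\qquad T=\lfloor\tau B/(u+1)\rfloor,\qquad R_i=T^{J+1-i}.$$
We show that $T^J\le R+1$. Suppose instead that $R+1<R_1$.

Evaluations with $s\le n$ carry no information and are ignored. Each other evaluation specifies a path $\mathbf x_n$, called a *query*. The output counts as a query in round $R+1$.

A prefix $\mathbf x_{t-1}$ with $t\in I_i$ is a *node* of segment $i$, and its *root* is its prefix of length $(i-1)B$. A node has *age* 1 in the first round in which a query extends it, and its age then grows by one per round.

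Run the algorithm, cut off at $N$ evaluations and $R$ rounds, against the following simulator.

- After each batch is submitted, disclose $\sigma$ at every node of segment $i$ whose age is at least $R_{i+1}$ or whose root has age at least $R_i$.
- Answer each query using $F_\lambda$, but replace $\mu_{i-1}$ by 0 whenever the query's root in segment $i\ge2$ has age less than $R_i$.

These answers use only disclosed signs. Indeed, $R_{J+1}=1$, so the query's signs in segment $J$ are disclosed. If its root in segment $i$ has age at least $R_i$, then its signs in segment $i$ are disclosed. So are those in segment $i-1$, whose nodes are at least as old. Consequently, the undisclosed signs remain independent and uniform given the history.

Call the run *bad* if some query has $\sum z_t>u$ over an interval, within one segment, on which none of its signs was disclosed at submission. By Hoeffding's inequality and a union bound, this has probability at most $(N+1)n^2e^{-u^2/(2B)}=0.1$.

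Suppose that the run is not bad, and take a query whose root in segment $i$ has age less than $R_i=TR_{i+1}$. Divide the lifetime of that root into at most $T$ periods of at most $R_{i+1}$ rounds. Group the query's nodes in segment $i$ by the period in which they were first extended. The groups are intervals, because no node is extended before its ancestors.

Consider the query that first extended the last node of a group. It agrees with our query on all steps of the group except possibly the last. When it was submitted, no sign in the group had been disclosed. Each group therefore contributes at most $u+1$ to $\sum z_t$, and $m_i\le T(u+1)/B\le\tau$.

It follows that every simulated answer was correct, so the real run coincides with the simulated one. The root of segment 1 has age at most $R+1<R_1$, so the output has $m_1\le\tau$. This happens with probability at least $0.9$, which contradicts (11) and the sampling guarantee.

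Hence $T+1\le3R^{1/J}$. As $u\ge1$, this gives $\tau B\le6uR^{1/J}$, that is,
$$\log\{10(N+1)n^2\}\ge\frac{\tau^2B}{72R^{2/J}}.$$
The left side is $O(\log(N\Delta))$, which proves the inequality. The last assertion follows because $J$ is arbitrary. ∎

**Proof of Proposition 7.** Fix $s$. Let $F_\lambda$ be the log likelihood of $y_1,\dots,y_{s-1}$ plus $\lambda$ times that of $y_s$, as a function on $\{\pm1\}^s$. For $t<s$, the values $\lambda=0$ and $\lambda=1$ give $\pi_{s-1}(x_t\mid\mathbf x_{t-1})$ and $\pi_s(x_t\mid\mathbf x_{t-1})$.

The function $F_\lambda$ is quadratic. For $r\ne r'$, the coefficient of $x_rx_{r'}$ is at most $\nu_{r-r'}=\sum_d|\phi_d\phi_{d+|r-r'|}|$ in absolute value. Flipping $x_{r'}$ changes the conditional log odds of $x_r$ by at most $4\nu_{r-r'}$, and hence its conditional probability by at most $\nu_{r-r'}$. Moreover, $\bar\nu\le\bar\phi^2$.

The Lemma applies with $g_r=2(Y+\bar\phi)|\phi_{s-r}|$. Integrating over $\lambda$ gives (1) with
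$$c_d=2(Y+\bar\phi)\sum_{i\ge0}|\phi_i|\,\Gamma_{d-i}.$$
Summing over $d$ completes the proof. ∎
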